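\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\GD}{\mathrm{GD}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Normal Form for Large-Step\\ Gradient Descent Near a Manifold of Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent (GD) with a step size close to the stability threshold oscillates about the minimisers of an overparametrised least squares problem while drifting toward flatter ones. MacDonald and Vidal \cite{mv} recently made this precise with a \emph{normal form} for GD near a manifold of flat minima, in arbitrary codimension. Their proof relies on a centre manifold theorem, two invariant foliation theorems and a $C^1$ linearisation theorem for families of contractions. In this paper, we prove the normal form at full strength without quoting any of these results. We compute on a \emph{quotient} of GD instead of on a centre manifold, and we solve the singular partial differential equation in the problem by summing two series. Beyond calculus and the basic theory of flows, our only tool is one contraction lemma, which we prove in a paragraph.
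\end{abstract}

\section{Introduction}

Whether a minimiser of $\ell:\RB^p\to\RB$ is linearly stable under the \emph{gradient descent} (GD) map
\begin{align}
w\mapsto w-\eta\nabla\ell(w)
\end{align}
depends on how the step size $\eta$ compares with $2/\lambda_1$, where the \emph{sharpness} $\lambda_1$ is the top eigenvalue of the Hessian. Neural networks are often trained at or beyond this threshold \cite{cohen}, where the nonlinear terms of the map determine its behaviour. A \emph{normal form} exhibits those terms in well-chosen coordinates.

\textbf{The contributions of \cite{mv}:} For least squares problems with any number of outputs, the main theorem of \cite{mv} (Theorem 4.1 there, stated precisely as Theorem B.6) gives a normal form near a manifold $F$ of flat minima inside the solution manifold $M$. It splits GD into Riemannian gradient descent on $\lambda_1$ along $M$, a flip bifurcation along the top eigendirection, and a contraction along the remaining ones. The three convergence theorems of \cite{mv} are deduced from it.

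\textbf{Technical challenges of analysis:} The proof in \cite{mv}, which is the only one we know of, has two difficult stages.
\begin{enumerate}[leftmargin=*]
\item The problem is reduced to one normal direction. This uses a centre manifold constructed to contain a prescribed family of lines, and a smooth stable foliation over it \cite{hps,fenichel}. The reduced map is computed from expansions of the inverse tubular chart, of all normal components of GD, and of the centre manifold.
\item The cubic term of the reduced map is normalised. This requires a $C^1$ solution of a partial differential equation (PDE) which is singular along $F$. The solution is obtained from a second foliation theorem, Belitskii's $C^1$ linearisation theorem \cite{belitskii} applied to a family of flows in one higher dimension, and an averaging argument.
\end{enumerate}

\textbf{Paper contributions:} We give a self-contained proof in which one construction serves both stages.

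\begin{tcolorbox}
\centering
Divide out the most strongly contracted directions. For GD, the \emph{quotient} is computed by one Taylor expansion. For the singular PDE, the equation on the \emph{quotient} is solved by a geometric series.
\end{tcolorbox}

\begin{enumerate}[leftmargin=*]
\item We parametrise the quotient of GD by the explicit surface swept out by the top eigenlines. This surface contains the prescribed lines by definition and need not be invariant. The tubular chart and the centre manifold then need no expansion beyond first order (Appendix \ref{app:normalform}).
\item We write the PDE as $\zeta+Z\zeta=\gamma$ and solve it by one forward and one backward series, with no linearisation theorem (Appendix \ref{app:pde}).
\item We obtain every invariant object from one elementary lemma, which does not require GD to be invertible (Appendix \ref{app:quotient}).
\end{enumerate}
The argument also gives any finite order of smoothness in the normal variables, and shows that one hypothesis of \cite{mv} can be dropped except at a single resonance (Remark \ref{rem:resonance}).

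\section{Related work}

\textbf{Gradient descent with large step size:} The drift toward lower sharpness was studied in \cite{arora,damian}. A normal form for one output and an isolated flat minimum appeared in \cite{mmptxv}, and was corrected and generalised in \cite{mv}. Gan \cite{gan} studies the flip bifurcation along a manifold of minimisers at points where the gradient of the sharpness is nonzero. The statement proved here, the shape of the final change of variable and the observation that it must solve a singular PDE are all due to \cite{mv}. The removal of the quadratic term is the usual one for a flip bifurcation \cite[Theorem 4.3]{kuznetsov}.

\textbf{Invariant manifolds and foliations:} Our Lemma \ref{lem:section} is a weak form, losing one derivative, of the $C^r$ section theorem of Hirsch, Pugh and Shub \cite{hps}, and its proof is a standard one. Constructing a foliation from an invariant integrable plane field, as in Lemma \ref{lem:quotient}, is also classical; see for example \cite{smania}. Szalai \cite{szalai} uses quotients by invariant foliations for model reduction. MacDonald \cite{macdonald} points out that large-step GD can fail to be locally invertible, and proves general manifold and foliation theorems covering this case by graph transforms. We need much less, because we work near one point and can afford to lose derivatives.

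\textbf{Cohomological equations:} Solving a functional equation partly by forward and partly by backward iteration is familiar from linearisation theory \cite{hartman,belitskii}; see \cite{zlz} for a version based on invariant foliations. The way we remove the dependence on the strongly contracted variables is modelled on Sinai's lemma \cite[Lemma 1.6]{bowen}. Our passage from a map to a flow is a linear form of Sternberg's averaging \cite{sternberg}, which \cite{mv} also uses. Logarithmic expansions give another approach to resonances, for analytic maps \cite{kdll}.

\section{Theoretical setting}

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the operator norm. We write $D^k$ for the $k^{th}$ derivative, and define $\nabla^3\ell[u,v]$ by $\langle\nabla^3\ell[u,v],\cdot\rangle=D^3\ell[u,v,\cdot]$. On a submanifold $M\subset\RB^p$, the symbols $\nabla_M$, $\nabla_M^2$ and $d_M$ refer to the gradient, Hessian and distance of the induced metric. Identities between points of $M$ are read in $\RB^p$. The derivative of a function $\zeta$ along a vector field $Z$ is written $Z\zeta$.

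\subsection{Problem setting}

Let $f:\RB^p\to\RB^q$ be $C^\infty$, with $p>q\geq1$, let $\tau\in\RB^q$, and set
\begin{align}
\ell(w):=\tfrac12\|\tau-f(w)\|^2,\qquad \GD(\eta,w):=\big(\eta,w-\eta\nabla\ell(w)\big).
\end{align}
The four assumptions below are those of \cite{mv}.

\begin{assumption}\label{ass:regular}
The set $M:=f^{-1}\{\tau\}$ is nonempty and $Df$ has rank $q$ along it.
\end{assumption}

Thus $M$ is a $C^\infty$ submanifold. Along it, $\nabla^2\ell=Df^TDf$ has kernel $TM$ and nonzero eigenvalues $\lambda_1\geq\dots\geq\lambda_q>0$.

\begin{assumption}\label{ass:simple}
The open subset of $M$ on which $\lambda_1$ is simple is nonempty.
\end{assumption}

Locally on this subset, choose a $C^\infty$ unit eigenvector $\nu_1$ for $\lambda_1$, and a $C^\infty$ field $N$ of $p\times(q-1)$ matrices whose columns complete $\nu_1$ to an orthonormal frame of the normal bundle of $M$. Put
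\begin{align}
\Lambda:=N^T\nabla^2\ell\,N,\qquad \beta:=N^T\nabla^3\ell[\nu_1,\nu_1],\qquad \ell_k:=D^k\ell[\nu_1,\dots,\nu_1].
\end{align}
Then $\Lambda$ is a $C^\infty$ field of symmetric matrices with eigenvalues $\lambda_2,\dots,\lambda_q$.

\begin{assumption}\label{ass:flat}
There is a submanifold $F\subset M$ of local minima of $\lambda_1$, at which $\lambda_1$ is simple, such that:
\begin{enumerate}[leftmargin=*]
\item $\nabla_M^2\lambda_1$ is positive definite on the normal bundle of $F$ in $M$.
\item The top eigenlines through $F$ are locally invariant under GD. That is, $\nabla\ell(x+y\nu_1(x))$ is a multiple of $\nu_1(x)$ for $(x,y)$ in a neighbourhood of $F\times\{0\}$ in $F\times\RB$.
\end{enumerate}
\end{assumption}

The second item is the invariance of the span of $\nu_1|_F$ in \cite{mv}, spelled out as it is used in Proposition B.2 of that paper.

\begin{assumption}\label{ass:alpha}
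For all $\eta$ near $2/\lambda_1|_F$, the function
\begin{align}\label{eq:alpha}
\alpha_\eta:=\Big\langle\beta,\big(\Lambda-(2\lambda_1-\eta\lambda_1^2)I\big)^{-1}\beta\Big\rangle-\frac{\ell_3^2}{\lambda_1(1-\eta\lambda_1)}-\frac{\ell_4}{3}
\end{align}
on $M$ satisfies $\alpha_\eta>0$ and $D\alpha_\eta=0$ at each point of $F$.
\end{assumption}

This is the function of \cite[Assumption 3.5]{mv}, written in the frame $(\nu_1,N)$.

\section{Normal form for GD near a manifold of flat minima}

In this section we state the theorem and outline its proof. The case $r=4$ is the main theorem of \cite{mv}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:regular}--\ref{ass:alpha} hold. Fix $\bar x\in F$ and an integer $r\geq4$, and let $\bar\eta:=2/\lambda_1(\bar x)$. Then there are coordinates $(\eta,x,y_1,y_{2:q})\in\RB\times M\times\RB\times\RB^{q-1}$ near $(\bar\eta,\bar x)$ in which the components of $\GD$ are $\eta$ and
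\begin{align}
\GD_x(\eta,x,y_1)&=x-\zeta(\eta,x)\,y_1^2\,\nabla_M\lambda_1(x)+O\big(|y_1|^3d_M(x,F)\big),\label{eq:nfx}\\
\GD_{y_1}(\eta,x,y_1)&=(1-\eta\lambda_1(x))\,y_1+y_1^3+O(y_1^4),\label{eq:nfy}\\
\GD_{y_{2:q}}(\eta,x,y_1,y_{2:q})&=(I-\eta\Lambda(x))\,y_{2:q}+O\big(|y_1|\|y_{2:q}\|+\|y_{2:q}\|^2\big).\label{eq:nfs}
\end{align}
The first two do not depend on $y_{2:q}$, the errors are uniform in all variables, and $\zeta$ is a $C^1$ function with $\zeta(\eta,\cdot)|_F=\alpha_\eta^{-1}|_F$. The point with coordinates $(\eta,x,y_1,y_{2:q})$ is
\begin{align}\label{eq:chart}
\Psi(\eta,x,\psi y_1,y_{2:q})=\Big(\eta,\ x+\psi y_1\nu_1(x)+N(x)y_{2:q}+O\big(y_1^2+\|y_{2:q}\|^2\big)\Big),
\end{align}
where $\Psi$ is a $C^r$ diffeomorphism and $\psi:=\sqrt{2\zeta/\eta}$. In particular, the change of coordinates is jointly $C^1$, and is $C^r$ in $(y_1,y_{2:q})$.
\end{theorem}

The proof is in Appendix \ref{app:normalform}. It begins by identifying points which approach each other exponentially fast under GD. Each class meets the surface $\{x+y\nu_1(x)\}$ once, so GD induces a map of $(x,y)$ alone, which we expand. A shift of the remaining variables gives \eqref{eq:nfs}. A quadratic substitution removes the $y^2$ term, and an $x$-dependent scaling of $y$ sets the cubic coefficient to $1$.

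Since $x$ moves at each step, this scaling must solve a PDE, $\zeta+Z\zeta=\gamma$, where $Z$ is a negative multiple of $\nabla_M\lambda_1$. Summing along backward orbits of $Z$ gives a $C^1$ solution when all contraction rates of $Z$ are below $1$. In Appendix \ref{app:pde} we reduce to this case by dividing out the directions with rate at least $1$.

\section{Limitations, discussion and conclusion}

The normal form of \cite{mv} follows from a contraction lemma, a Taylor expansion and two series. We close with two comments on scope.

\textbf{Convergence theorems:} We have reproved only the normal form. The convergence analysis of \cite{mv} starts from \eqref{eq:nfx}--\eqref{eq:nfs}, and we do not revisit it or the verification of the assumptions for matrix factorisation.

\textbf{Regularity:} The PDE remains part of the proof, and power series cannot solve equations of its type in general. For instance, $\zeta-\tfrac12u\zeta'=u^2$ forces $\zeta=-2u^2\log u+cu^2$ for $u>0$, so this equation has no $C^2$ solution near $0$.

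\appendix

\section{Invariant sections and quotients}\label{app:quotient}

In this section we prove the contraction lemma and use it to construct quotients.

\begin{lemma}\label{lem:section}
Let $U$ be an open subset of a Euclidean space and $K$ a closed ball about $0$ in a finite-dimensional normed space. Let $T:U\to U$ and $\Gamma:U\times K\to K$ be $C^{r+1}$, with bounded derivatives of orders $1,\dots,r+1$. Suppose that $\|DT\|\leq L$ and $\|\partial_P\Gamma(w,P)\|\leq\kappa$ everywhere, where $L\geq1$ and $\kappa L^{r+1}<1$. Then the functions
\begin{align}
P_0:=0,\qquad P_{k+1}(w):=\Gamma\big(w,P_k(T(w))\big)
\end{align}
converge in $C^r$ on compact sets to a solution of $P(w)=\Gamma(w,P(T(w)))$.
\end{lemma}

\begin{proof}
The recursion is a $\kappa$-contraction in the supremum norm, so $P_k$ converges uniformly to a solution. For $1\leq j\leq r+1$, the chain rule writes $D^jP_{k+1}$ as $\partial_P\Gamma\cdot(D^jP_k\circ T)[DT,\dots,DT]$ plus a polynomial in the derivatives of $\Gamma$, those of $T$, and those of $P_k$ of order less than $j$. If the last of these are bounded independently of $k$, then
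\begin{align}
\sup\|D^jP_{k+1}\|\leq\kappa L^j\sup\|D^jP_k\|+c_j
\end{align}
for a constant $c_j$, so $D^jP_k$ is also bounded independently of $k$. By induction this holds for all $j\leq r+1$. The Arzel\`a--Ascoli theorem now gives convergence in $C^r$ on compact sets.
\end{proof}

To apply the lemma to a locally defined $C^k$ map $T$, with $k\geq2$ and $T(0)=0$, we use its \emph{cut-off}
\begin{align}
w\mapsto DT(0)w+\chi(w/\rho)\big(T(w)-DT(0)w\big),
\end{align}
where $\chi$ is a bump function equal to $1$ near $0$ and $\rho>0$ is as small as needed. The cut-off is globally defined, agrees with $T$ near $0$ and has bounded derivatives of orders $1,\dots,k$. It differs from the linear map $DT(0)$ by $O(\rho)$ in the $C^1$ norm.

\begin{lemma}\label{lem:quotient}
Let $T$ be a $C^\infty$ map defined near the origin of $\RB^m\times\RB^n$, with coordinates $(v,s)$. Suppose that $T(0)=0$ and $DT(0)=B\oplus C$, where $B$ is invertible, $\|B\|\leq1$ and $\|B^{-1}\|\|C\|<1$. Then for each $r\geq1$ there is a $C^r$ map $\pi$ into $\RB^m$ such that, near $0$,
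\begin{align}
\pi(v,0)=v,\qquad \pi\circ T=g\circ\pi,\qquad\text{where }g(v):=\pi(T(v,0)).
\end{align}
Moreover, $\partial_s\pi=0$ at each fixed point where $DT$ is block diagonal, and if $T$ preserves the coordinate $v_1$ then so does $\pi$.
\end{lemma}

In particular, $(\pi,s)$ is a $C^r$ coordinate system, tangent to the identity at $0$, in which $T$ takes the \emph{triangular form} $(v,s)\mapsto(g(v),h(v,s))$.

\begin{proof}
Replace $T$ by its cut-off, and let $T_{ij}$ be the blocks of $DT$. For an $m\times n$ matrix $P$ with $\|P\|\leq1$,
\begin{align}\label{eq:pullback}
(I\ \ P)\,DT=(T_{11}+PT_{21})\,(I\ \ \Gamma),\qquad \Gamma:=(T_{11}+PT_{21})^{-1}(T_{12}+PT_{22}).
\end{align}
As a function of $P$, the map $\Gamma$ is within $O(\rho)$ of the contraction $P\mapsto B^{-1}PC$ in the $C^1$ norm, and $\|DT\|\leq1+O(\rho)$. So Lemma \ref{lem:section} applies, and gives $P_k\to P$. By \eqref{eq:pullback} and induction,
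\begin{align}
\ker(I\ \ P_k)=\ker D(v\circ T^k).
\end{align}
This kernel is spanned by the vector fields $(-P_ke_i,e_i)$, where $e_1,\dots,e_n$ is the standard basis. They annihilate $v\circ T^k$, hence so do their Lie brackets. The brackets therefore lie in the kernel and have no $s$-component, so they vanish. Passing to the limit, the $C^r$ fields $V_i:=(-Pe_i,e_i)$ commute.

Their flows then commute too, so $\Theta(v,s):=\exp(s_1V_1)\cdots\exp(s_nV_n)(v,0)$ is a local $C^r$ diffeomorphism with $\partial_{s_i}\Theta=V_i\circ\Theta$. Let $\pi$ be the $v$-component of $\Theta^{-1}$. Then $\pi(v,0)=v$ and $\ker D\pi=\ker(I\ \ P)$. By \eqref{eq:pullback}, $DT$ maps this plane field into itself. Hence $\pi\circ T\circ\Theta$ is independent of $s$, which says that $\pi\circ T=g\circ\pi$.

At a fixed point with $T_{12}=0$, every $P_k$ vanishes, so $\partial_s\pi=0$. If $T$ preserves $v_1$, then so does its cut-off. In that case $v_1=v_1\circ T^k$ is annihilated by each $(-P_ke_i,e_i)$, hence by each $V_i$, so $\Theta$ and $\pi$ preserve it.
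\end{proof}

\section{Normal form for GD}\label{app:normalform}

In this section we prove Theorem \ref{thm:main}. We work near $(\bar\eta,\bar x)$, suppress the dependence on $\eta$, and abbreviate
\begin{align}
\lambda:=\lambda_1,\quad \nu:=\nu_1,\quad \mu:=1-\eta\lambda,\quad d:=d_M(x,F),\quad G(w):=w-\eta\nabla\ell(w).
\end{align}
Functions on $M$ are evaluated at $x$ unless otherwise indicated. All estimates are uniform near $(\bar\eta,\bar x)$.

Write $w=x+y\nu(x)+N(x)s$ and $v=(\eta,x,y)$, with the origin placed at $(\bar\eta,\bar x)$ by a chart. The points with $y=0$ and $s=0$ are fixed by $\GD$, whose derivative there is $\mathrm{diag}(1,I,\mu)\oplus(I-\eta\Lambda)$. At the origin, the first block is $\mathrm{diag}(1,I,-1)$ and the second has norm $\max_{j\geq2}|1-2\lambda_j/\lambda_1|<1$. Lemma \ref{lem:quotient} therefore gives $C^{r+1}$ maps $\pi=(\eta,X,Y)$ and $g=(\eta,g_x,g_y)$. Viewed as functions of $w$, $X$ and $Y$ satisfy
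\begin{align}\label{eq:XY}
X(x+y\nu)=x,\qquad Y(x+y\nu)=y,\qquad DX(x)=\Pi_x,\qquad \nabla Y(x)=\nu,
\end{align}
where $\Pi_x$ is the orthogonal projection onto $T_xM$. The last two identities follow from the first two and from $\partial_s\pi=0$ along $M$. We first compute the quotient map.

\begin{proposition}\label{prop:reduced}
One has
\begin{align}
g_x(x,y)&=x-\tfrac\eta2y^2\nabla_M\lambda+O(|y|^3d),\label{eq:gx}\\
g_y(x,y)&=\mu y-\tfrac\eta2\ell_3y^2+\tfrac\eta2\big(\langle\beta,\Lambda^{-1}\beta\rangle-\tfrac13\ell_4\big)y^3+O(y^4),\label{eq:gy}
\end{align}
and both $\nabla_M\lambda$ and $\beta$ are $O(d)$.
\end{proposition}

\begin{proof}
Differentiating $\lambda=D^2\ell[\nu,\nu]$ along $M$, and using that $\nu$ is a unit eigenvector, gives $\nabla_M\lambda=\Pi_x\nabla^3\ell[\nu,\nu]$. The part of $\nabla^3\ell[\nu,\nu]$ orthogonal to $\nu$ is therefore $b:=\nabla_M\lambda+N\beta$.

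Write $G(x+y\nu)=x+\hat y\nu+\varepsilon$ with $\varepsilon\perp\nu$. By Assumption \ref{ass:flat}, $\varepsilon$ vanishes for $x\in F$, so each of its $y$-derivatives is $O(d)$. Taylor's theorem gives
\begin{align}
\hat y=\mu y-\tfrac\eta2\ell_3y^2-\tfrac\eta6\ell_4y^3+O(y^4),\qquad \varepsilon=-\tfrac\eta2y^2b+O(|y|^3d),\qquad b=O(d).
\end{align}
Now expand $(g_x,g_y)=(X,Y)(x+\hat y\nu+\varepsilon)$ in $\varepsilon$. With $H:=D^2Y(x)$, \eqref{eq:XY} gives
\begin{align}\label{eq:expand}
g_x=x+\Pi_x\varepsilon+O(|y|\|\varepsilon\|),\qquad g_y=\hat y+\hat y\,H[\nu,\varepsilon]+O(y^4).
\end{align}
The first identity yields \eqref{eq:gx}. The second yields \eqref{eq:gy} once we show that $\mu H[\nu,b]=-\langle\beta,\Lambda^{-1}\beta\rangle$.

Differentiating $\|\nabla Y\|^2=1$ along $M$ shows that $H[\nu,\nabla_M\lambda]=0$. Next, let $\omega:=N\Lambda^{-1}\beta$, so that $DG(x)\omega=\omega-\eta N\beta$. Take the second derivative of $Y\circ G=g_y(X,Y)$ at $x$ in the directions $\nu$ and $\omega$. Since $D(X,Y)(x)\omega=0$ and $Dg_y(x,0)=(0,\mu)$, the result is
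\begin{align}
\mu H[\nu,\omega-\eta N\beta]-\eta\langle b,\omega\rangle=\mu H[\nu,\omega].
\end{align}
Hence $\mu H[\nu,N\beta]=-\langle b,\omega\rangle=-\langle\beta,\Lambda^{-1}\beta\rangle$, as required.
\end{proof}

From here on, $(v,s)$ denotes the coordinates $(\pi,s)$, in which $\GD(v,s)=(g(v),h(v,s))$. We still write $v=(\eta,x,y)$. The change to these coordinates is tangent to the identity along $\RB\times M$, so at those points $h=0$ and $Dh=(0,I-\eta\Lambda)$. Our next result supplies the coordinate $y_{2:q}$.

\begin{proposition}\label{prop:stable}
There is a $C^r$ function $\sigma(v)=O(y^2)$ such that $\GD$ sends $y_{2:q}:=s-\sigma(v)$ to
\begin{align}
(I-\eta\Lambda)y_{2:q}+O\big(|y|\|y_{2:q}\|+\|y_{2:q}\|^2\big).
\end{align}
\end{proposition}

\begin{proof}
Let $J$ be the cut-off of $g^{-1}$, and replace $h$ by its cut-off. Since $Dg(0)$ is an isometry and $\|\partial_sh(0)\|<1$, Lemma \ref{lem:section} applies to $J$ and $\Gamma(v,P):=h(J(v),P)$, with $K$ the unit ball. Call the limit $\sigma$. Near the origin, every iterate vanishes on $\{y=0\}$, so $\sigma$ does too, and
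\begin{align}
\sigma(g(v))=h(v,\sigma(v)).
\end{align}
Differentiating in $y$ at $y=0$ gives $(\Lambda-\lambda I)\partial_y\sigma=0$, so $\sigma=O(y^2)$. The image of $y_{2:q}$ is $h(v,\sigma(v)+y_{2:q})-h(v,\sigma(v))$. This has the stated form because $\partial_sh=I-\eta\Lambda+O(|y|+\|s\|)$.
\end{proof}

It remains to change the coordinate $y$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
A prime will denote the value of a coordinate after one step of GD.

\textbf{The quadratic term.} Define $\tilde y$ by $y=\tilde y+\delta\tilde y^2$, where $\delta:=\ell_3/(2\lambda\mu)$, and let
\begin{align}\label{eq:a}
a:=\langle\beta,\Lambda^{-1}\beta\rangle-\frac{\ell_3^2}{\lambda\mu}-\frac{\ell_4}{3}.
\end{align}
Substitution in \eqref{eq:gy} gives $y'=\mu\tilde y+\delta\mu^2\tilde y^2+\frac\eta2a\tilde y^3+O(\tilde y^4)$. On the other hand, $y'=\tilde y'+\delta(x')(\tilde y')^2$ and $\delta(x')=\delta+O(\tilde y^2)$. Together with \eqref{eq:gx} and $\nabla_M\lambda=O(d)$, this gives
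\begin{align}\label{eq:tilde}
x'=x-\tfrac\eta2\tilde y^2\nabla_M\lambda+O(|\tilde y|^3d),\qquad \tilde y'=\mu\tilde y+\tfrac\eta2a\tilde y^3+O(\tilde y^4).
\end{align}

\textbf{The function $\zeta$.} Since $\beta=O(d)$, comparison of \eqref{eq:a} with \eqref{eq:alpha} shows that $a=\alpha_\eta+O(d^2)$. Assumption \ref{ass:alpha} then gives $a=\alpha_\eta(\bar x)+O(d^2)$, and in particular $a>0$. Consider on $\RB\times M$ the equation
\begin{align}\label{eq:zeta}
\zeta+Z\zeta=\frac1a,\qquad Z:=\frac{\mu}{2a}\nabla_M\lambda.
\end{align}
Choose coordinates $(z,u)$ on $\RB\times M$, centred and orthonormal at $(\bar\eta,\bar x)$, in which $\RB\times F=\{u=0\}$. Then $Z(z,0)=0$. Moreover $DZ(0)=0\oplus(-A)$, where $A$ is the restriction of $\nabla^2_M\lambda/(2a)$ to the normal space of $F$ at $\bar x$, and is positive definite. Apply Theorem \ref{thm:pde} below with $\gamma:=1/a-1/\alpha_\eta(\bar x)=O(\|u\|^2)$. Adding to its solution the function $1/\alpha_\eta(\bar x)$, which $Z$ annihilates, gives a $C^1$ solution of \eqref{eq:zeta}. On $F$ the equation reads $\zeta=1/\alpha_\eta$, so $\zeta>0$ near $(\bar\eta,\bar x)$.

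\textbf{The cubic term.} Define $y_1$ by $\tilde y=\sqrt{2\zeta/\eta}\;y_1$. Then \eqref{eq:tilde} becomes \eqref{eq:nfx} and
\begin{align}\label{eq:y1}
y_1'=\big(\zeta(x')/\zeta(x)\big)^{-1/2}\big(\mu y_1+a\zeta y_1^3+O(y_1^4)\big).
\end{align}
Let $\phi_t$ be the flow of $Z$. By \eqref{eq:nfx}, $x'=\phi_t(x)+O(|y_1|^3)$ for $t:=-2a\zeta y_1^2/\mu$. Both $\zeta$ and $Z\zeta=1/a-\zeta$ are Lipschitz, so
\begin{align}
\zeta(x')=\zeta+t\Big(\frac1a-\zeta\Big)+O(|y_1|^3)=\zeta\Big(1-\frac{2(1-a\zeta)}{\mu}y_1^2+O(|y_1|^3)\Big).
\end{align}
Substituting in \eqref{eq:y1} gives $y_1'=\mu y_1+\big(a\zeta+(1-a\zeta)\big)y_1^3+O(y_1^4)$, which is \eqref{eq:nfy}.

Since $y=O(|y_1|)$, Proposition \ref{prop:stable} gives \eqref{eq:nfs}. The values $x'$ and $y_1'$ depend on $v$ alone, and so not on $y_{2:q}$. Finally, the change from the original tubular coordinates to $(\eta,x,\tilde y,y_{2:q})$ is $C^r$ and tangent to the identity along $\RB\times M$. This gives \eqref{eq:chart}.
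\end{proof}

\section{Singular PDE}\label{app:pde}

In this section we solve the equation used above. The proof depends only on Appendix \ref{app:quotient}.

\begin{theorem}\label{thm:pde}
Let $Z$ be a $C^\infty$ vector field and $\gamma$ a $C^\infty$ function near the origin of a Euclidean space with coordinates $(z,u)$. Suppose that $Z(z,0)=0$, that $DZ(0)=0\oplus(-A)$ with $A$ symmetric and positive definite, and that $\gamma=O(\|u\|^2)$. Then $\zeta+Z\zeta=\gamma$ has a $C^1$ solution near $0$.
\end{theorem}

\begin{proof}
Let $\phi_t$ be the flow of $Z$, and let $T:=\phi_1$. It suffices to find a $C^1$ solution of
\begin{align}\label{eq:discrete}
e\,\xi\circ T-\xi=\gamma.
\end{align}
Indeed, $\zeta:=\int_0^1e^t\,\xi\circ\phi_t\,dt$ then satisfies $\zeta+Z\zeta=\int_0^1\frac{d}{dt}(e^t\,\xi\circ\phi_t)\,dt=\gamma$.

Split the symmetric matrix $DT(0)=I\oplus e^{-A}$ orthogonally as $B\oplus C$, where $B$ carries the eigenvalues greater than $e^{-1}$ and $C$ carries the rest. Thus
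\begin{align}\label{eq:rates}
\|B\|\leq1,\qquad \|B^{-1}\|<e,\qquad e\|C\|\leq1.
\end{align}
Lemma \ref{lem:quotient} provides $C^4$ coordinates in which $T(v,s)=(g(v),h(v,s))$. We keep $z$ and $u$ as functions of $(v,s)$.

\textbf{The forward series.} Let $\xi_k:=-\sum_{j=0}^{k-1}e^j\,\gamma\circ T^j$, so that $\xi_{k+1}=e\,\xi_k\circ T-\gamma$. These sums may diverge, but we show that their $s$-gradients converge. Since $g$ does not depend on $s$,
\begin{align}\label{eq:gradient}
\nabla_s\xi_{k+1}=e\,(\partial_sh)^T\,\big((\nabla_s\xi_k)\circ T\big)-\nabla_s\gamma.
\end{align}
Both $u\circ T$ and $\nabla_s\gamma$ are $C^3$ and vanish on $\{u=0\}$. Hence $u\circ T=Ru$ and $\nabla_s\gamma=Eu$ for $C^2$ matrix fields $R$ and $E$, with $R(0)=e^{-A}$. By \eqref{eq:gradient}, $\nabla_s\xi_k=P_ku$, where
\begin{align}\label{eq:P}
P_0=0,\qquad P_{k+1}=e\,(\partial_sh)^T(P_k\circ T)R-E.
\end{align}
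At the origin, this recursion contracts by the factor $e\|C\|\|e^{-A}\|<1$, and $\|DT\|\leq1$. Also, $T$ maps $U:=\{\|z\|+\|u\|<\rho\}$ into itself for small $\rho$, because it sends $(z,u)\in U$ to $(z,e^{-A}u)+O(\rho\|u\|)$. So Lemma \ref{lem:section} applies on $U$, with $r=1$, $\rho$ small and $K$ a large ball, and $P_k\to P$ in $C^1$ near $0$. Consequently
\begin{align}
\xi_k(v,s)-\xi_k(v,0)=\int_0^1\big\langle(P_ku)(v,ts),s\big\rangle\,dt
\end{align}
converges in $C^1$ to a function $\xi^+$ with $\nabla_s\xi^+=Pu$. The limit of \eqref{eq:gradient} says that the $C^1$ function
\begin{align}
\gamma^-:=\gamma-(e\,\xi^+\circ T-\xi^+)
\end{align}
has zero $s$-gradient. It is therefore a function of $v$ alone. (If there are no $s$-variables, take $\xi^+=0$.)

\textbf{The backward series.} Modify $\gamma^-(v)$ away from $0$ so that it is globally defined, $C^1$ and compactly supported. Let $J$ be the cut-off of $g^{-1}$. By \eqref{eq:rates} we may arrange that $\sup\|DJ\|<e$, so
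\begin{align}
\xi^-:=\sum_{k=1}^\infty e^{-k}\,\gamma^-\circ J^k
\end{align}
converges in $C^1$. It satisfies $e\,\xi^-=(\gamma^-+\xi^-)\circ J$, and hence $e\,\xi^-\circ g-\xi^-=\gamma^-$ near $0$. Thus $\xi(v,s):=\xi^+(v,s)+\xi^-(v)$ solves \eqref{eq:discrete}.
\end{proof}

\begin{remark}\label{rem:resonance}
If $1$ is not an eigenvalue of $A$, then $e\|C\|<1$. Lemma \ref{lem:section} then applies directly to \eqref{eq:gradient}, and the proof works for every $C^\infty$ function $\gamma$, including $\gamma=1/a$. The hypothesis $D\alpha_\eta|_F=0$ was used only to obtain $\gamma=O(\|u\|^2)$. It can therefore be dropped from Theorem \ref{thm:main} whenever $2\alpha_{\bar\eta}(\bar x)$ is not an eigenvalue of $\nabla_M^2\lambda_1(\bar x)$.
\end{remark}

\end{document}
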